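# Exact and Rate-Optimal Value-Policy Iterations for Continuous-Action Interval Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval Markov decision process (IMDP) specifies its transition probabilities only through lower and upper bounds. We study the computation of the pessimistic optimal value when actions are continuous, rewards are strongly concave, lower bounds are concave, and upper bounds are convex. Jafarpour and Coogan proposed alternating one value update with $\ell$ gradient steps, and stated an error bound with a nonvanishing residual. We show that their iteration can stall for every $\ell$, and we give a replacement that converges exponentially to the exact optimal value for every $\ell\ge1$. We then determine the best possible rate. For discount factor $\gamma$ and condition number $\kappa$, relative accuracy $\epsilon$ takes $\Theta\big(\frac{\sqrt\kappa}{1-\gamma}\log\frac1\epsilon\big)$ rounds of gradient evaluations, with absolute constants. The lower bound covers all randomized methods with polynomially many evaluations per round. It is caused by the uncertainty, since a faster rate is attainable when the intervals are points.

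## I. Introduction

*Motivation and Problem Statement.* IMDPs [2] are robust Markov decision processes (MDPs) [3] in which an adversary selects transition probabilities from given intervals. With continuous actions, each step of value iteration contains a nonlinear program for every state.

In [1], Jafarpour and Coogan bound a general IMDP by an *action-space relaxation* with concave/convex data. They view the policy optimization as a feedback controller and replace it by $\ell$ projected gradient steps. Their main convergence result [1, Theorem 4.5] states that the iterates $v^k$ and the optimal value $V^*$ of the relaxation satisfy

$$v^k\le V^*\le v^k+\Big(\gamma^k\|V^*\|_\infty+\tfrac{1-\gamma^k}{1-\gamma}\varepsilon_\ell\Big)\mathbf 1,\tag{1}$$

where $\varepsilon_\ell$ is proportional to $(1-1/\kappa)^\ell$. This leaves open whether a fixed $\ell$ can give the exact value, and how many gradient steps are necessary.

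Several related problems have been studied. In [4], the continuous-action Bellman update is decomposed into finitely many concave programs, which are assumed to be solved exactly. In [5], [6], first-order methods are developed for robust MDPs with finitely many actions. In [7], [8], [9], mirror steps are interleaved with single Bellman updates for ordinary MDPs, and [9] obtains linear convergence with constant steps under regularization. The one-step objectives in [5]–[9] are concave in the policy, which fails for IMDPs. In [10], a lower bound is proved for methods built from Bellman updates, but it does not address the cost of optimizing over actions.

*Contributions.* We first show that (1) can fail, because the one-step objective of the relaxation need not be concave (Example 3.4). Our first main result is a value-policy iteration whose error is at most a constant times $\theta^k$, with an explicit $\theta<1$ and no residual, for every $\ell\ge1$ (Theorem 4.2). A variant has a rate depending only on $\gamma$ and $\kappa$ (Theorem 4.3). Our second main result is a matching lower bound (Theorem 5.1 and Corollary 5.2). Finally, we show that ordinary MDPs can be solved in fewer rounds, and that no method using one action per state has a rate independent of the number of states (Propositions 5.4 and 5.5).

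## II. Notation and Mathematical Preliminaries

Vector inequalities are entrywise, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. Let $A\subset\mathbb R^m$ be compact and convex, let $0<c<L$, and put $\kappa=L/c$. In this section, $f$ is $c$-strongly concave and $L$-smooth on $A$. Strong concavity at a midpoint gives

$$\tfrac c4\|a-b\|^2\le 2\max_A f-f(a)-f(b),\qquad a,b\in A.\tag{2}$$

For $\alpha\in[1/\kappa,1]$ and $\beta=1/(\kappa\alpha)$, the *accelerated step* maps $(x,z)\in A^2$ to $(x^+,z^+)\in A^2$ by

$$y=\frac{(1-\alpha)x+\alpha(1-\beta)z}{1-\alpha\beta},\qquad w=(1-\beta)z+\beta y,$$

$$z^+=\mathrm{Proj}_A\big(w+\tfrac1{L\alpha}\nabla f(y)\big),\qquad x^+=(1-\alpha)x+\alpha z^+.$$

Let $\alpha_1=1$, and let $\alpha_t$ be the positive root of $\alpha_t^2-\alpha_t/\kappa=(1-\alpha_t)\alpha_{t-1}^2$. By induction, $\alpha_t\in(\kappa^{-1/2},1]$. A *run of length $\ell$ from $a^0$* applies the steps with parameters $\alpha_1,\dots,\alpha_\ell$ to $(a^0,a^0)$. We also define

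$$\mathcal E_f(x,z)=\max_{a\in A}\big\{f(a)-f(x)+\tfrac c2\|a-z\|^2\big\}\ \ge\ \max_A f-f(x).$$

The following estimates are standard [11], [12]. We prove them in the form needed later.

**Lemma 2.1 (Accelerated steps).**

(i) For $\alpha=\kappa^{-1/2}$, we have $\mathcal E_f(x^+,z^+)\le(1-\kappa^{-1/2})\mathcal E_f(x,z)$.

(ii) Let $\nu_\ell=L\alpha_\ell^2-c$. Then $0<\nu_\ell\le4L/(\ell+1)^2$, and the output $(x,z)$ of a run of length $\ell$ from $a^0$ satisfies

$$f(a)-f(x)+\tfrac{\nu_\ell+c}2\|a-z\|^2\le\tfrac{\nu_\ell}2\|a-a^0\|^2,\qquad a\in A.\tag{3}$$

*Proof.* Let $l$ be the linearization of $f$ at $y$. Since $x^+-y=\alpha(z^+-w)$, smoothness and concavity give

$$f(x^+)\ge(1-\alpha)f(x)+\big[\alpha l(z^+)-\tfrac{L\alpha^2}2\|z^+-w\|^2\big].$$

The point $z^+$ maximizes the bracket over $A$. Hence, for every $a\in A$, the bracket is at least

$$\alpha l(a)-\tfrac{L\alpha^2}2\|a-w\|^2+\tfrac{L\alpha^2}2\|a-z^+\|^2.$$

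We have $l(a)\ge f(a)+\frac c2\|a-y\|^2$ and $\|a-w\|^2\le(1-\beta)\|a-z\|^2+\beta\|a-y\|^2$. Since $L\alpha^2\beta=c\alpha$, we obtain

$$f(a)-f(x^+)+\tfrac{L\alpha^2}2\|a-z^+\|^2\le(1-\alpha)(f(a)-f(x))+\tfrac{L\alpha^2-c\alpha}2\|a-z\|^2.$$

Taking $L\alpha^2=c$ proves (i). The recursion for $\alpha_t$ gives $\nu_t=(1-\alpha_t)\nu_{t-1}$, so the same inequality proves (3) by induction. Finally, $\nu_1\le L$ and $\nu_t^{-1/2}-\nu_{t-1}^{-1/2}\ge\alpha_t/(2\sqrt{\nu_t})\ge1/(2\sqrt L)$, which bounds $\nu_\ell$. ∎

## III. Interval Markov Decision Processes

Consider a set $S$ of $n$ states, the action space $A$, a discount factor $\gamma\in(0,1)$, and a reward $R(s,a)$, which is the lower reward bound of [1]. The probability of moving from $s$ to $i$ under $a$ lies in $[\underline P_i(s,a),\overline P_i(s,a)]\subseteq[0,1]$, where $\sum_i\underline P_i\le1\le\sum_i\overline P_i$. Let $\Delta_{s,a}$ be the set of probability vectors within these bounds, and define

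$$\mathsf F_s(v,a)=R(s,a)+\gamma\min_{p\in\Delta_{s,a}}p^\top v,\qquad \mathsf G(v)(s)=\max_{a\in A}\mathsf F_s(v,a).$$

These maps are monotone in $v$, and adding $t\mathbf 1$ to $v$ increases them by $\gamma t$. They are therefore $\gamma$-contractions in $\|\cdot\|_\infty$. The pessimistic value $V^\pi$ of a policy $\pi\in A^S$ solves $V^\pi(s)=\mathsf F_s(V^\pi,\pi(s))$. The optimal value $V^*=\max_\pi V^\pi$ is the fixed point of $\mathsf G$.

For a *pivot* $\lambda\in\mathbb R$, define the *branch*

$$Q_s(v,\lambda,a)=R(s,a)+\gamma\Big(\lambda+\sum_i\underline P_i(s,a)(v(i)-\lambda)_+-\sum_i\overline P_i(s,a)(\lambda-v(i))_+\Big).$$

Let $W\in[1,n]$ be an upper bound on $\sum_i\overline P_i(s,a)$ over all $(s,a)$. The following assumption is in force throughout.

**Assumption 3.1.** A policy $\pi^0$ and a constant $M>0$ are given. With $B=M/(1-\gamma)$, the following hold for every $s$:

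(i) *(Bounded rewards)* $R(s,\pi^0(s))\ge0$, and $R(s,a)+\frac c2\|a-\pi^0(s)\|^2\le M$ for all $a\in A$.

(ii) *(Concavity)* $R(s,\cdot)$ is $c$-strongly concave, each $\underline P_i(s,\cdot)$ is concave, and each $\overline P_i(s,\cdot)$ is convex.

(iii) *(Smoothness)* These functions are differentiable, and $Q_s(v,\lambda,\cdot)$ is $L$-smooth for all $v\in[0,B]^S$ and $\lambda\in[0,B]$.

Thus $0\le V^*\le B\mathbf 1$, and every branch is $c$-strongly concave in $a$.

This covers the setting of [1, Theorem 4.5]. After adding a constant, the rewards there lie in an interval $[0,\bar R]$, and (2) gives (i) with $M=4\bar R$. If all the data are $L_0$-smooth, then (iii) holds with $L=L_0(1+nB)$. For affine probability bounds, (iii) requires only that $R(s,\cdot)$ be $L$-smooth.

Let $\mathcal U_{s,a}$ be the family of nonempty sets $U\subseteq S$ with $\sum_{i\in U}\overline P_i(s,a)+\sum_{i\notin U}\underline P_i(s,a)\ge1$, and put

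$$\lambda_{s,a}(v)=\min_{U\in\mathcal U_{s,a}}\max_{i\in U}v(i).$$

**Proposition 3.2 (Branches of the Bellman-policy operator).**

(i) $Q_s(v,\lambda,a)\le\mathsf F_s(v,a)$, with equality at $\lambda=\lambda_{s,a}(v)$. In particular, $\mathsf F_s(v,a)=\max_{j\in S}Q_s(v,v(j),a)$.

(ii) $Q_s(v,\lambda-t,a)\ge Q_s(v,\lambda,a)-t$ for $t\ge0$.

(iii) Suppose $0\le v'-v\le\delta\mathbf 1$. Then $0\le\lambda_{s,a}(v')-\lambda_{s,a}(v)\le\delta$. For every $j$, the function $Q_s(v',v'(j),\cdot)-Q_s(v,v(j),\cdot)$ takes values in an interval of length $\gamma W\delta$.

*Proof.* For part (i), every $p\in\Delta_{s,a}$ satisfies

$$p^\top v=\lambda+\sum_ip_i(v(i)-\lambda)_+-\sum_ip_i(\lambda-v(i))_+,$$

which gives the inequality. Now let $\lambda=\lambda_{s,a}(v)$. The family $\mathcal U_{s,a}$ is closed under supersets, so it contains $\{v\le\lambda\}$. It does not contain $\{v<\lambda\}$. Set $p_i=\overline P_i$ where $v(i)<\lambda$, and $p_i=\underline P_i$ where $v(i)>\lambda$. The total mass is at least one if the remaining entries take their upper bounds, and at most one if they take their lower bounds. An intermediate choice lies in $\Delta_{s,a}$ and attains equality.

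Part (ii) holds because $Q_s-\gamma\lambda$ is nonincreasing in $\lambda$.

For part (iii), the first claim follows from the min-max formula. Put $t=v'(j)-v(j)$. Each difference $v(i)-v(j)$ changes by an amount in $[-t,\delta-t]$, and the map $u\mapsto\underline P_iu_+-\overline P_i(-u)_+$ has slopes in $[0,\overline P_i]$. The change of the branch therefore lies in $\gamma[\,t-Wt,\ t+W(\delta-t)\,]$. ∎

**Remark 3.3 (Comparison with the literature).** The decomposition in part (i) is due to [4, Theorem 3.2]. It expresses $\mathsf F_s(v,\cdot)$ as a *maximum* of concave functions. The proof of concavity in [1, Theorem 4.2(ii)] treats the pivot as independent of the action, and the next example shows that the conclusion can fail. The upper-bound property of the relaxation in [1] is unaffected, so our upper estimates also bound the value of the unrelaxed IMDP.

**Example 3.4 (Stalling for every $\ell$).** Let $S=\{1,2\}$, $A=[0,1]$, $\gamma=\frac12$, $R(2,a)=\frac18(1-a^2)$, and $R(1,a)=1+R(2,a)$. From either state, the intervals for moving to states 1 and 2 are $[a,1]$ and $[0,\frac12]$. This IMDP is its own relaxation and satisfies the hypotheses of [1, Theorem 4.5]. Whenever $v(1)-v(2)=1$,

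$$\mathsf F_s(v,a)=R(s,a)+\tfrac12v(2)+\tfrac12\max\{a,\tfrac12\}.$$

This function is not concave, and its derivative vanishes at $a=0$. Started at $v^0=0$ and $\pi^0=0$, the iteration of [1] keeps $\pi^k=0$, and $v^k(2)\to\frac34$. The policy $\pi=1$ has $V^\pi(2)=1$. Since $\varepsilon_\ell\to0$, the upper bound in (1) fails for large $\ell$ and $k$.

## IV. Exact Estimation of Optimal Policies

We keep the feedback viewpoint of [1] and make two changes. The controller follows several branches, and the value iteration is slowed enough for the controller to track them.

### A. Rate-limited value iterations

Fix $\theta\in(\gamma,1)$, and put $\delta_k=(1-\theta)\theta^kB$ and $v^0=0$. At iteration $k$, a controller proposes a policy $\hat\pi^k$, and we set

$$\begin{aligned}v^{k+1}(s)&=\min\Big\{v^k(s)+\delta_k,\ \max\{v^k(s),\mathsf F_s(v^k,\hat\pi^k(s))\}\Big\},\\ \pi^{k+1}(s)&=\begin{cases}\hat\pi^k(s)&\text{if }v^{k+1}(s)>v^k(s),\\ \pi^k(s)&\text{otherwise.}\end{cases}\end{aligned}\tag{4}$$

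This truncation and the argument of the next lemma are taken from [13], where they serve to reduce sampling variance in finite MDPs.

**Lemma 4.1 (Rate limiter).**

(i) For arbitrary proposals, $0\le v^k\le V^{\pi^k}\le V^*$. This remains true with $\delta_k=\infty$.

(ii) If $\mathsf G(v^k)(s)-\mathsf F_s(v^k,\hat\pi^k(s))\le(\theta-\gamma)\theta^kB$ for all $s$ and $k$, then

$$v^k\le V^{\pi^k}\le V^*\le v^k+\theta^kB\mathbf 1\qquad\text{for all }k\ge0.\tag{5}$$

*Proof.* For part (i), the inequality $v^k(s)\le\mathsf F_s(v^k,\pi^k(s))$ holds at $k=0$. In both cases of (4), it implies

$$v^{k+1}(s)\le\mathsf F_s(v^k,\pi^{k+1}(s))\le\mathsf F_s(v^{k+1},\pi^{k+1}(s)).$$

It therefore holds for all $k$. Iterating the monotone operator of $\pi^k$ gives $v^k\le V^{\pi^k}$.

For part (ii), the case $k=0$ is clear. If $v^k\ge V^*-\theta^kB\mathbf 1$, then $\mathsf G(v^k)\ge V^*-\gamma\theta^kB\mathbf 1$. Hence both $\mathsf F_s(v^k,\hat\pi^k(s))$ and $v^k(s)+\delta_k$ are at least $V^*(s)-\theta^{k+1}B$. ∎

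By part (i), all iterates lie in $[0,B]^S$, where Assumption 3.1(iii) applies.

### B. Iteration-distributed controllers

The *tracking controller* stores a pair $(x_{s,j},z_{s,j})\in A^2$ for all $s,j\in S$, initially $(\pi^0(s),\pi^0(s))$. At iteration $k$, it applies to this pair $\ell$ accelerated steps with $\alpha=\kappa^{-1/2}$ for the function $f^k_{s,j}=Q_s(v^k,v^k(j),\cdot)$. It proposes as $\hat\pi^k(s)$ the action $x_{s,j}$ with the largest value $f^k_{s,j}(x_{s,j})$.

**Theorem 4.2 (Exact value-policy iterations).** Let $\ell\ge1$ and $\rho=(1-\kappa^{-1/2})^\ell$. The iteration (4) with the tracking controller and

$$\theta=1-\frac{(1-\gamma)(1-\rho)}{1+(W-1)\rho}$$

satisfies (5).

*Proof.* Put $C=W(1-\gamma)/(1+(W-1)\rho)$. Direct computation gives

$$C\ge1-\gamma,\qquad \rho C=\theta-\gamma,\qquad W(1-\theta)=(1-\rho)C,\qquad \rho+\gamma(1-\rho)\le\theta.$$

Fix $s$ and $j$. Let $\mathcal E_k$ be the value of $\mathcal E_{f^k_{s,j}}$ at the stored pair before the steps of iteration $k$. We claim that $\mathcal E_k\le C\theta^kB$.

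Since $f^0_{s,j}=R(s,\cdot)$, we have $\mathcal E_0\le M\le CB$. By Lemma 2.1(i), the steps reduce $\mathcal E_k$ to at most $\rho\mathcal E_k$. By Proposition 3.2(iii), replacing $f^k_{s,j}$ with $f^{k+1}_{s,j}$ adds at most $\gamma W\delta_k$. Inductively,

$$\mathcal E_{k+1}\le\rho\mathcal E_k+\gamma W\delta_k\le\big(\rho+\gamma(1-\rho)\big)C\theta^kB\le C\theta^{k+1}B.$$

After the steps of iteration $k$, every branch is therefore maximized to within $\rho C\theta^kB=(\theta-\gamma)\theta^kB$. Proposition 3.2(i) and Lemma 4.1(ii) complete the proof. ∎

The factor $W$ appears because a branch can vary much faster than $\mathsf F_s$. To remove it, we round the pivots and let each pivot inherit actions from its neighbors. Write $\lfloor\lambda\rfloor_k=\delta_k\lfloor\lambda/\delta_k\rfloor$ and $\Gamma_k=\{\lfloor v^k(j)\rfloor_k:j\in S\}$. Call $\mu\in\Gamma_k$ a *parent* of $\lambda\in\Gamma_{k+1}$ if $-\delta_k<\lambda-\mu<2\delta_k$. Each pivot has at most three parents. It has at least one, because

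$$0\le t'-t\le\delta_k\quad\Longrightarrow\quad-\delta_k<\lfloor t'\rfloor_{k+1}-\lfloor t\rfloor_k<2\delta_k.\tag{6}$$

At iteration $k$, the *grid controller* does the following for every $s\in S$ and $\lambda\in\Gamma_k$. It makes a run of length $\ell$ on $Q_s(v^k,\lambda,\cdot)$ from the action stored at $s$ for each parent of $\lambda$, or from $\pi^0(s)$ if $k=0$. It then stores the output $x$ with the largest branch value. The proposal $\hat\pi^k(s)$ is the stored action with the largest branch value over $\lambda\in\Gamma_k$.

**Theorem 4.3 (A rate depending only on $\gamma$ and $\kappa$).** The iteration (4) with the grid controller, $\ell=\lceil8\sqrt\kappa\,\rceil$, and $\theta=(3+\gamma)/4$ satisfies (5).

*Proof.* Fix $s\in S$ and an arbitrary $a\in A$. Let $\lambda_k=\lfloor\lambda_{s,a}(v^k)\rfloor_k\in\Gamma_k$. By Proposition 3.2(iii) and (6), $\lambda_k$ is a parent of $\lambda_{k+1}$. Let $f_k=Q_s(v^k,\lambda_k,\cdot)$, let $x_k$ be the action stored for $(s,\lambda_k)$ at iteration $k$, and put

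$$G_k=\mathsf G(v^k)(s),\qquad g_k=G_k-\mathsf F_s(v^k,a)\ge0,\qquad h_k=G_k-f_k(x_k).$$

We claim that $h_k\le2g_k+2\delta_k$.

Since $\nu_\ell\le c/16$, inequality (3) shows that a run on $f$ from $b$ returns $x$ with $f(a)-f(x)\le\frac c{32}\|a-b\|^2$. At $k=0$, we have $f_0=R(s,\cdot)$, and (2) gives $h_0\le g_0+\frac18(g_0+M)$. The claim holds because $\delta_0=M/4$.

Suppose it holds at $k$. By Proposition 3.2(i) and (ii), $\max f_k\le G_k$ and $G_k-f_k(a)\le g_k+\delta_k$. Hence (2) gives

$$\tfrac c4\|a-x_k\|^2\le h_k+g_k+\delta_k\le3(g_k+\delta_k).$$

Moreover, $0\le v^{k+1}-v^k\le\delta_k\mathbf 1$ implies $g_k\le g_{k+1}+\delta_k$. One of the runs on $f_{k+1}$ starts from $x_k$, so

$$h_{k+1}\le g_{k+1}+\delta_{k+1}+\tfrac38(g_k+\delta_k)\le\tfrac{11}8g_{k+1}+\delta_{k+1}+\tfrac34\delta_k.$$

Since $\theta\ge\frac34$, the claim holds at $k+1$.

The iteration does not depend on $a$. For a given $k$, we may therefore choose $a$ to maximize $\mathsf F_s(v^k,\cdot)$. Then $g_k=0$, and

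$$G_k-\mathsf F_s(v^k,\hat\pi^k(s))\le h_k\le2\delta_k\le(\theta-\gamma)\theta^kB.$$

Lemma 4.1(ii) applies. ∎

**Remark 4.4.**

(i) *(Comparison with (1))* The bound (5) has no residual, and it also certifies the policy $\pi^k$. In Theorem 4.2, $\ell=1$ already gives $1-\theta\ge(1-\gamma)/(W\sqrt\kappa)$, and $\theta\to\gamma$ as $\ell\to\infty$.

(ii) *(Computational efficiency)* Solving the programs of [4] from scratch by accelerated steps gives accuracy $\epsilon$ in $O\big(\frac{\sqrt\kappa}{1-\gamma}\log^2\frac B\epsilon\big)$ sequential gradient steps. Theorem 4.3 removes one logarithm. Our controllers evaluate up to $n$ and $3n$ gradients per state in parallel, whereas [1] evaluates one. Proposition 5.5 shows that nearly linear overhead is unavoidable.

## V. Optimality of the Convergence Rate

### A. A matching lower bound

A *query* $(s,a)$ returns the values and derivatives, of any order that exists, of the reward and probability bounds of $s$ at $a$. A *round* is a batch of queries chosen using the answers from earlier rounds. A *method* knows $S,A,\pi^0,\gamma,c,L,M$. It may be randomized and may do unlimited computation between rounds. It has *polynomial width* if its number of queries per round is bounded by a polynomial in $n+m$. Both controllers above use $\ell+1$ rounds per iteration, each with at most $3n^2$ queries.

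**Theorem 5.1 (Lower bound).** Let $\gamma\in(0,1)$, $\kappa\ge144$, and $J=\lfloor\sqrt\kappa/12\rfloor$. Consider a method of polynomial width that outputs $(\hat v,\hat\pi)$ after $K$ rounds. There is an IMDP satisfying Assumption 3.1, with $C^2$ rewards, affine probability bounds, and $W=5$, on which

$$\min\big\{\|V^*-\hat v\|_\infty,\ \|V^*-V^{\hat\pi}\|_\infty\big\}\ge\frac B4\Big(\frac\gamma{2-\gamma}\Big)^{\lceil K/J\rceil+1}$$

with probability at least $\frac34$.

The construction is layered. The values in each layer encode a hidden sign vector. Optimization in the next layer cannot start without this vector, and then takes $J$ further rounds.

*Proof.* **Step 1: the instance.** Let $T=\lceil K/J\rceil+1$ and $N\ge4$, and draw $\xi^1,\dots,\xi^{TJ+1}$ independently and uniformly from $\{\pm1\}^N$. Put

$$D_t=\frac B2\Big(\frac\gamma{2-\gamma}\Big)^t,\qquad \eta_t=(1-\gamma)D_t,\qquad r_t=\sqrt{\frac{2\eta_t}{cJ}},\qquad b_t=(t-1)J+1.$$

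An action consists of blocks $a^1,\dots,a^{TJ}\in\mathbb R^N$. For $b_t\le b\le tJ$, the block is $a^b=r_tu^b/\sqrt N$ with $u^b\in[-1,1]^N$. Thus $A$ is a box. Let $\zeta_b(a)=\langle u^b,\xi^b\rangle/N$.

The states are the triples $(t,i,\sigma)$ with layer $t\in\{0,\dots,T\}$, $i\in\{1,\dots,N\}$, and $\sigma=\pm1$. Such a state is *good* if $\sigma=\xi_i^{tJ+1}$, and *bad* otherwise. Let $\chi$ be the indicator of the bad states.

All lower probability bounds are zero. The only nonzero upper bounds are $\overline P_s(s,a)=1$ for every $s$ and, for $s$ in a layer $t\ge1$,

$$\overline P_{(t-1,i,\sigma)}(s,a)=\tfrac2N\big(1+\sigma u_i^{b_t}\big).$$

These bounds lie in $[0,1]$, sum to at most 5, and do not depend on the sign vectors.

Choose a $C^2$ function $\psi$ that vanishes on $(-\infty,\frac15]$, satisfies $0\le\psi''\le64$, and has $\psi''=64$ on $[\frac14,\infty)$. It is nonnegative, nondecreasing, and convex, and $\psi(\frac12)\ge2$. The reward is $\eta_0+\tilde R$, where $\tilde R(s,a)=-\frac c2\|a\|^2-\eta_0\chi(s)$ in layer 0. In layer $t\ge1$,

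$$\tilde R(s,a)=\eta_t-\frac c2\|a\|^2-\frac{\eta_t}J\Bigg[\sum_{b=b_t}^{tJ-1}\psi\big(J(\zeta_b-\zeta_{b+1})\big)+\chi(s)\,\psi(J\zeta_{tJ})\Bigg].\tag{7}$$

Since $\eta_t\le\eta_0=M/2$, Assumption 3.1(i) holds with $\pi^0=0$. The gradients of the functions $\zeta_b$ in (7) are orthogonal and have norm $1/r_t$. Using $\sum_{j<J}(d_j-d_{j+1})^2+d_J^2\le4\sum_jd_j^2$, we see that the Hessian of $\eta_t/J$ times the bracket has eigenvalues between 0 and

$$\frac{\eta_t}J\cdot64J^2\cdot\frac4{r_t^2}=128cJ^2.$$

As $c+128cJ^2\le L$, parts (ii) and (iii) of the assumption hold. The constant $\eta_0$ shifts all values equally, so we compute with $\tilde R$ from now on.

**Step 2: the values.** We claim that $V^*\ge0$ at good states, and $V^*\le-D_t$ at bad states of layer $t$.

At a good state of layer $t\ge1$, choose $u^b=\xi^b$ for $b_t\le b\le tJ$, and set the other blocks to zero. In layer 0, choose $a=0$. These actions earn reward zero and allow transitions only to good states. This proves the first claim.

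The second claim holds in layer 0, whose states are absorbing. Suppose it holds in layer $t-1$, and let $s$ be any state in layer $t$. The upper bounds from $s$ to the bad states of layer $t-1$ sum to $2(1-\zeta_{b_t}(a))$. If $\zeta_{b_t}(a)\le\frac12$, the adversary can place all the mass on those states. Hence

$$\zeta_{b_t}(a)\le\tfrac12\quad\Longrightarrow\quad\mathsf F_s(V^*,a)\le\eta_t-\gamma D_{t-1}=-D_t.\tag{8}$$

Now let $s$ be bad, and let $a$ be optimal at $s$. By (8), we may assume $\zeta_{b_t}(a)>\frac12$. The $J$ arguments of $\psi$ in (7) have average $\zeta_{b_t}(a)$, so Jensen's inequality gives $\tilde R(s,a)\le\eta_t-2\eta_t$. The adversary can remain at $s$. Therefore $V^*(s)\le-\eta_t+\gamma V^*(s)$, which means $V^*(s)\le-D_t$.

**Step 3: the information revealed.** Call the summand with index $b$ in (7) *link $b$*, the term $\chi(s)\psi(J\zeta_{tJ})$ *link $tJ$*, and the term $\eta_0\chi(s)$ of layer 0 *link 0*. Link $b$ depends only on sign vectors of index at most $b+1$.

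Consider a modified execution in which round $k$ is answered with all links $b\ge k$ deleted. Its answers through round $k$ depend only on $\xi^1,\dots,\xi^k$ and the method's random seed. The queries of round $k$ are thus independent of $(\xi^b)_{b\ge k}$, and the output is independent of $(\xi^b)_{b>K}$.

Let $E$ be the event that, for every $k$, every action $a$ queried in round $k$ of this execution satisfies $|\zeta_b(a)|<1/(10J)$ for all $k\le b\le TJ$. With at most $q$ queries per round, Hoeffding's inequality and a union bound give

$$\Pr(E^c)\le2qKTJ\,e^{-N/(200J^2)}.$$

On $E$, the deleted links vanish in a neighborhood of each query. By induction on the rounds, the true and modified executions then coincide.

**Step 4: the error.** Consider the output of the modified execution. If $\|\hat v-V^*\|_\infty<D_T/2$, then by Step 2, comparing $\hat v(T,i,1)$ with $\hat v(T,i,-1)$ for each $i$ recovers $\xi^{TJ+1}$. This has probability at most $2^{-N}$.

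Since $b_T>K$, both actions $\hat\pi(T,1,\pm1)$ satisfy $\zeta_{b_T}\le\frac12$ with probability at least $1-2e^{-N/8}$. One of these two states, say $s$, is good. By (8),

$$V^{\hat\pi}(s)\le\mathsf F_s(V^*,\hat\pi(s))\le-D_T\le V^*(s)-D_T.$$

Finally, $n=2N(T+1)$ and $m=NTJ$, so $q$ is polynomial in $N$. For large $N$, the three exceptional probabilities sum to at most $\frac14$. By averaging, some fixed choice of sign vectors makes both errors at least $D_T/2$ with probability at least $\frac34$. ∎

**Corollary 5.2 (Optimal number of rounds).** Let $\gamma\ge\frac12$, $\kappa\ge144$, and $0<\epsilon\le B/100$. Let $K^*$ be the least number of rounds in which a method of polynomial width finds $V^*$ to within $\epsilon$, with probability at least $\frac12$, on every IMDP satisfying Assumption 3.1. Then

$$\frac{\sqrt\kappa}{96(1-\gamma)}\ln\frac B{36\epsilon}\ \le\ K^*\ \le\ 10\sqrt\kappa\,\Big\lceil\frac4{1-\gamma}\ln\frac B\epsilon\Big\rceil.$$

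The same bounds hold for finding an $\epsilon$-optimal policy.

*Proof.* The upper bound follows from Theorem 4.3 and $\ell+1\le10\sqrt\kappa$. For the lower bound, $\omega=\gamma/(2-\gamma)$ satisfies $\omega\ge\frac13$ and $\ln(1/\omega)\le4(1-\gamma)$. Theorem 5.1 then forces

$$\epsilon\ge\tfrac B4\,\omega^{K^*/J+2}\ge\tfrac B{36}\,e^{-4(1-\gamma)K^*/J}.$$

It remains to use $J\ge\sqrt\kappa/24$. ∎

**Remark 5.3.**

(i) *(Novelty)* Chain functions [11] and their concealment by thresholds and random directions [14], [15] are established tools. Nested chains also appear in bilevel optimization [16]. The new ingredient is the coupling of the chains through intervals. The adversary's self-loop amplifies a reward difference by $1/(1-\gamma)$, and its choice of successors passes the resulting gap to the next layer with relative loss $O(1-\gamma)$.

(ii) *(Scope)* As usual for dimension-independent oracle bounds, $n$ and $m$ grow with $K$. Faster methods in fixed dimension are not excluded. Since the hard instances have $W=5$, Theorem 4.2 with $\ell=1$ is already optimal up to a constant on the class $W\le5$.

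### B. The cost of uncertainty

The next proposition shows that the lower bound fails for ordinary MDPs. Its proof follows the telescoping arguments of [8], [9], with (3) in place of an exact proximal step.

**Proposition 5.4 (Point intervals).** If $\underline P=\overline P$, then for $\epsilon\le B/2$ an $\epsilon$-optimal value and policy can be found in

$$O\bigg(\Big(\frac1{1-\gamma}+\sqrt{\frac\kappa{1-\gamma}}\Big)\ln\frac B{(1-\gamma)\epsilon}\bigg)$$

rounds, with one query per state in each round.

*Proof.* Here every branch equals $\mathsf F_s(v,\cdot)$. Use (4) with $\delta_k=\infty$, and take $\ell=\lceil2\sqrt{\kappa(1-\gamma)}\,\rceil$. Let $z^0_s=\pi^0(s)$, and let $(\hat\pi^k(s),z_s^{k+1})$ be the output of a run on $\mathsf F_s(v^k,\cdot)$ from $z_s^k$. We have $\nu_\ell\le c/(1-\gamma)$, so $\nu_\ell/(\nu_\ell+c)\le\vartheta:=(1+\gamma)/2$.

Let $\pi^*$ be an optimal policy with transition matrix $P^*$. Put $e^k=V^*-v^k\ge0$ and $d^k(s)=\frac{\nu_\ell}2\|\pi^*(s)-z^k_s\|^2$. Inequality (3) at $a=\pi^*(s)$ gives

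$$e^{k+1}+\vartheta^{-1}d^{k+1}\le\gamma P^*e^k+d^k.$$

Multiply by $\vartheta^{-k}$ and sum over $k<K$. For $X=\sum_{k=0}^K\vartheta^{-k}e^k$, this yields $\vartheta X\le\vartheta e^0+\gamma P^*X+d^0$.

The Bellman equation gives $R(s,\pi^*(s))\ge-\gamma B$, so Assumption 3.1(i) implies $\|d^0\|_\infty\le B/(1-\gamma)$. Hence $\|X\|_\infty\le4B/(1-\gamma)^2$, and $\|e^K\|_\infty\le4B\vartheta^K/(1-\gamma)^2$. Each iteration takes $\ell+1$ rounds, and Lemma 4.1(i) certifies the policy. ∎

Uncertainty also increases the number of queries needed at a single state.

**Proposition 5.5 (Linearly many queries are necessary).** For every $d\ge2$, there is a family of IMDPs with $n=d+2$, $\gamma=\frac12$, $\kappa=2$, and $M=O(d)$ with the following property. A method that finds $V^*$ to within $1/400$ with probability at least $\frac23$ on each member needs, in the worst case, at least $d/6$ queries at one state.

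*Proof.* Let $A$ be the probability simplex in $\mathbb R^d$, and put $\varphi(a)=\frac18(1-\|a\|^2)$. The states $i=0,\dots,d$ are absorbing with reward $i/2+\varphi(a)-\max_A\varphi$, so $V^*(i)=i$. The remaining state $\star$ has reward $\varphi(a)-\frac14\sum_iia_i$. It moves to state 0 with probability exactly $\frac12$, to state $i\ge1$ with probability in $[0,a_i]$, and never to itself. Then

$$Q_\star(V^*,\lambda,a)=\varphi(a)-\tfrac14\sum_ia_i|\lambda-i|.$$

The maximum over $\lambda$ is attained in $\{1,\dots,d\}$, where the sum is at least $1-\max_ia_i$. Also $\varphi(a)\le\frac14(1-\max_ia_i)$. Therefore $V^*(\star)=0$, and every vertex of $A$ is optimal.

The $j$th perturbed instance adds $\frac1{24}(a_j-\frac12)_+^3$ to the reward at $\star$, so that $V^*(\star)\ge1/192$. After a common shift of the rewards, all $d+1$ instances satisfy Assumption 3.1 with $c=\frac18$, $L=\frac14$, and $M=O(d)$.

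A query detects the $j$th perturbation only if $a_j\ge\frac12$, which holds for at most two indices. With $q$ queries at $\star$ and a uniformly random $j$, the perturbed and unperturbed executions differ with probability at most $2q/d$. Correctness requires this probability to be at least $\frac13$. ∎

On this family, Theorem 4.3 uses $O(n\log n)$ queries per state. An iteration with one query per state in each round, and a bound of the form (5) whose rate per round depends only on $\gamma$ and $\kappa$, would use $O(\log n)$. No such iteration exists.

## VI. Conclusions

Following several branches and limiting the speed of the value iterates gives exact exponential convergence for continuous-action IMDPs, even with one gradient step per value update. The optimal number of gradient rounds is $\Theta\big(\frac{\sqrt\kappa}{1-\gamma}\log\frac B\epsilon\big)$. We have bounded the rounds and the queries per state separately, and the optimal total number of queries remains open.
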